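# Separating Quantum and Classical Learning without One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio proved that if one-way functions exist, then some class of Boolean functions can be learned exactly in polynomial time from quantum membership queries but not from classical ones. We replace one-way functions by a worst-case assumption: that polynomial-size circuits cannot be efficiently learned from membership queries under the uniform distribution. We give an explicit class whose members are identified with certainty by two quantum queries, while predicting them slightly better than chance from classical queries is as hard as learning all circuits. The assumption is therefore necessary as well as sufficient for a separation of this strength. A second class can also be learned to error $\epsilon$ from $O(1/\epsilon)$ uniform quantum examples, and is equally hard for learners with advice. Any one-way function yields a pseudorandom function family which is learnable in both ways.

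## 1 Introduction

A learner which can query its target in superposition may see structure that is hidden from ordinary queries. For exact learning this saves at most a polynomial number of queries [25], so a superpolynomial advantage must be an advantage in running time. Such an advantage cannot at present be proved without an assumption, and we would like to know which assumption is the right one.

One condition is unavoidable. A class which is exactly learnable in quantum polynomial time consists of small circuits. If no classical algorithm can approximately learn that class, then no classical algorithm can approximately learn small circuits. This condition mentions neither quantum computation nor cryptography. We show that nothing more is needed.

### 1.1 Previous Work

Bshouty and Jackson [10] introduced quantum examples and used them to learn DNF under the uniform distribution. Servedio [24] (see also [25]) separated quantum from classical membership queries assuming any one-way function. His learner runs Simon's algorithm polynomially many times to find a password, and then uses the password to ask for a description of the target. Under the same assumption, Zhandry [29] gave classically secure pseudorandom functions which quantum queries can distinguish from random, and Aaronson and Chen [1] separated BPP from BQP relative to an oracle with small circuits.

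A different line of work derives advantages on classical data from the assumed superiority of quantum computation itself [15, 22, 27]. For recent work on query complexity see [4].

Two recent papers concern quantum examples. Oliveira [20] gives an unconditional separation from classical membership queries, in which the quantum hypothesis agrees with the target on a $1/2+n^{-\omega(1)}$ fraction of inputs. His class has small circuits if subexponentially secure one-way functions exist. Chen [12], addressing a question from [27], shows relative to an oracle that quantum samples can help a quantum computer learn to generate a distribution.

### 1.2 Our Results

A *model* $\mathcal T$ is one of four kinds of polynomial-time algorithm: probabilistic or quantum, each with or without classical advice. **In every model the queries are classical.** We say that *circuits are $\mathcal T$-learnable* if polynomial-size circuits can be learned in the model to any inverse polynomial error under the uniform distribution. A class is *$\mathcal T$-predictable* if the value of the target at a random point can be guessed with inverse polynomial advantage. Section 2 gives the full definitions.

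**Theorem 1.** *There is an explicit concept class $C$ such that:*

*(i) a polynomial-time algorithm identifies every concept in $C$, with probability 1, from two quantum membership queries;*

*(ii) in each model $\mathcal T$, the class $C$ is $\mathcal T$-predictable if and only if circuits are $\mathcal T$-learnable.*

Together with the observation above, this gives a characterization.

**Corollary 1.** *There is a class which is exactly learnable in polynomial time from quantum membership queries but is not $\mathcal T$-predictable if and only if circuits are not $\mathcal T$-learnable.*

An exact learner gives a predictor, even if it also uses equivalence queries [2]. One-way functions make circuits hard to learn [14, 16]. Hence Theorem 1 implies the main theorem of [24].

Hardness of learning is not known to imply one-way functions; see [28] for related barriers. It does follow, through auxiliary-input pseudorandom functions, from the existence of a language outside BPP with a zero-knowledge proof [3, 21]. For example, the separation now holds if Graph Isomorphism is not in BPP. Theorem 1 also applies when both learners have quantum computers and only their queries differ.

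The password method seems to require queries, since a random example almost never contains the password. Our second result dispenses with them.

**Theorem 2.** *There is an explicit class $C^*$ which satisfies (i), satisfies (ii) in the two models with advice, and has the following further property:*

*(iii) for every $0<\epsilon<1$ it can be learned to error $\epsilon$ under the uniform distribution, with probability $9/10$, from $O(1/\epsilon)$ uniform quantum examples in time $\mathrm{poly}(n)/\epsilon$.*

*If any one-way function exists, then some pseudorandom function family satisfies (i) and (iii).*

One may ask whether the assumption is still necessary if we only want *exact* learning from classical queries to be hard. Call a quantum learner *flat* if each of its queries is uniformly distributed over a subcube which it has named in advance. Our learners and the learner of [24] are flat, as is any learner that uses only classical queries and uniform quantum examples.

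**Theorem 3.** *Let $\mathcal T$ be a quantum model. There is a class which is exactly learnable by a polynomial-time flat learner but not in the model $\mathcal T$ if and only if circuits are not $\mathcal T$-learnable.*

We keep the password idea of [24]. We hide the password with a Boolean version of the hidden linear structure problem of de Beaudrap, Cleve and Watrous [6], which can be built around *any* function. This lets a reduction build it around a truth table for which no circuit is known. The reduction cannot answer a query containing the password, but it does not need to, because such a query is already evidence that the table is not random. A predictor thus yields a natural property, and so a learner for all circuits by the method of Carmosino, Impagliazzo, Kabanets and Kolokolova [11].

For Theorem 2 we divide the domain into levels of geometrically decreasing weight, each of which hides the seed of the level before it. A one-directional release of seeds also appears, for a different purpose, in work of Blum [8].

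## 2 Preliminaries

A concept class is a union $C=\bigcup_n C_n$, where $C_n$ consists of Boolean functions of $m=m(n)$ bits and $m$ is polynomially related to $n$. We write $x\cdot z$ for the inner product modulo 2. We identify $GF(2^k)$ with $\{0,1\}^k$ using an irreducible polynomial, which can be found deterministically in time $\mathrm{poly}(k)$ [26]. Random choices are uniform unless stated otherwise, and we ignore the exponentially small errors of making them with fair coins.

A quantum membership query to $c$ applies $|x,b\rangle\mapsto|x,b\oplus c(x)\rangle$. With the answer bit in the state $(|0\rangle-|1\rangle)/\sqrt2$, it multiplies $|x\rangle$ by $(-1)^{c(x)}$. A *uniform quantum example* is the state $2^{-m/2}\sum_x|x,c(x)\rangle$. An *exact learner* outputs, with probability at least $9/10$, a Boolean circuit equivalent to its target.

Algorithms are clocked, so their time bounds hold for every oracle. Advice has polynomial length and depends only on the size parameters. In information-theoretic arguments we regard a quantum algorithm with classical queries as a probabilistic algorithm with unbounded running time.

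A *hypothesis* is a probabilistic circuit or, in a quantum model, a classically described quantum circuit. It has no oracle. Its *error* is $\Pr[h(x)\ne f(x)]$, taken over $x$ and the execution of $h$.

*Circuits are $\mathcal T$-learnable* if some $\mathcal T$-algorithm, given $m,s,1/\epsilon$ in unary and an oracle for any $f:\{0,1\}^m\to\{0,1\}$ of circuit size at most $s$, outputs a hypothesis of expected error at most $\epsilon$. This is equivalent to the usual definition with a confidence parameter, by Markov's inequality in one direction and by repetition and testing in the other.

A class $C$ is *$\mathcal T$-predictable* if there are a $\mathcal T$-algorithm and a polynomial $Q$ with the following property for all large $n$ and all $c\in C_n$. The algorithm queries $c$, then receives a random $x$, and without further queries guesses $c(x)$ with probability at least $1/2+1/Q(n)$.

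## 3 Finding a Hidden Slope

Let $F=GF(q)$ with $q=2^{2n}$, and let $X$ be a finite set. Fix a nonzero *slope* $y\in F$. For $w\in F$ let $\bar w$ be the lexicographically smaller of $w$ and $w+y^2$. Let $\beta(w)$ be 0 if $w=\bar w$ and 1 otherwise. For any $g:F\times X\to\{0,1\}$ define
$$H_{g,y}(u,v,\xi)=\beta(w)\oplus g(\bar w,\xi),\qquad\text{where } w=v+yu .$$
In [6] the oracle returns the image of $v+yu$ under a permutation of $F$. Our oracle returns one bit, and the pairing of $w$ with $w+y^2$ makes this bit balanced for every $g$. The next two lemmas adapt the upper and lower bounds of [6].

**Lemma 1.** *There is a $\mathrm{poly}(n)$-time quantum algorithm which, for all $g$, $\xi$ and $y\neq0$, recovers $y$ with probability 1 from one copy of $q^{-1}\sum_{u,v}(-1)^{H_{g,y}(u,v,\xi)}|u,v\rangle$.*

*Proof.* Put $G(w)=(-1)^{\beta(w)\oplus g(\bar w,\xi)}$. Since $G(w+y^2)=-G(w)$, we have $\sum_wG(w)=0$. Let $M_y$ be the matrix over $GF(2)$ of multiplication by $y$. After a Hadamard gate on every qubit, the amplitude of $|a,b\rangle$ is
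$$q^{-2}\sum_{u,w}G(w)(-1)^{a\cdot u+b\cdot(w+M_yu)}=\mathbf 1[a=M_y^{\mathsf T}b]\cdot q^{-1}\sum_wG(w)(-1)^{b\cdot w}.$$
A measurement therefore gives a pair with $b\ne0$ and $a=M_y^{\mathsf T}b$. The map $y'\mapsto M_{y'}^{\mathsf T}b$ is linear over $GF(2)$. It is injective because $M_{y'}$ is invertible for $y'\ne0$. Gaussian elimination now finds $y$. □

**Lemma 2.** *Choose independently an element $y$ of a set $Y\subseteq F\setminus\{0\}$, a random function $g$, and a random function $R:F^2\times X\to\{0,1\}$. An algorithm which makes at most $T$ classical queries, and is afterwards told $y$, distinguishes $H_{g,y}$ from $R$ with advantage at most $2T^2/|Y|$.*

*Proof.* We may assume that no query is repeated. Say that two distinct queries $(u,v,\xi)$ and $(u',v',\xi')$ *collide* if they lead to the same argument of $g$. This requires $\xi=\xi'$, hence $(u,v)\ne(u',v')$, and
$$(v+v')+y(u+u')\in\{0,y^2\}.$$
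The first alternative holds for at most one $y$, and the second for at most two.

Until a collision occurs, both oracles answer with fresh random bits. We can therefore couple the experiments, with the same $y$, so that they agree unless there is a collision. With oracle $R$ the queries are independent of $y$, so a collision has probability at most $3\binom T2/|Y|$. □

## 4 Natural Properties

In place of pseudorandom functions we use the following weak form of a natural property [23].

A *table test* is an algorithm $D$, together with a polynomial $Q$ and a polynomial-time computable $\ell=\ell(n)=O(\log n)$. Its input is $1^n$ and the truth table of a function $\tau:\{0,1\}^\ell\to\{0,1\}$. For all large $n$ and **every** $\tau$ of circuit size at most $\sqrt n$, we require
$$\Pr[D(1^n,\tau)=1]\ \ge\ \Pr_{\tau'}[D(1^n,\tau')=1]+1/Q(n),$$
where $\tau'$ is a random table.

**Theorem 4.** *If there is a table test in the model $\mathcal T$, then circuits are $\mathcal T$-learnable.*

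This is a version of the theorem of [11]; related quantum versions appear in [5, 13]. We claim no novelty for it. Appendix A gives a proof which covers all four models.

### 4.1 A Universal Function Family

For $\alpha\in GF(2^\ell)$ and a bit string $x$, let $\phi_\alpha(x)=\sum_jx_j\alpha^j$. Two distinct strings of the same length, at most $m$, have the same image for at most $m$ values of $\alpha$.

Consider triples $(\ell,\alpha,E)$ in which $\ell\le\sqrt n$, $\alpha\in GF(2^\ell)$, and $E$ is a circuit with $\ell$ inputs and size at most $\sqrt n$. A standard encoding uses $O(\sqrt n\log n)$ bits, so for large $n$ it can be padded to a string $d\in\{0,1\}^n$. The *universal family* is defined by
$$g_d(x)=E(\phi_\alpha(x)),$$
with $g_d=0$ if $d$ encodes no triple.

## 5 Proof of Theorems 1 and 2

### 5.1 The Concept Classes

Let $n\ge9$, and let the number of levels $r$ be either 1 or $n$. Take
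$$X=\{0,1\}^n\times\{0,1\}^{r-1}\times\{0,1\}^{2rn},$$
and write its elements as $\xi=(t,\lambda,z)$. The *level* of $\xi$ is the position of the first 1 in the string $\lambda1$. A random $\xi$ has level $i\le r$ with probability at least $2^{-i}$. For $i<r$, it has level greater than $i$ with probability $2^{-i}$.

Fix a *base family* $\{g_d:F\times X\to\{0,1\}\}_{d\in\{0,1\}^n}$ which can be evaluated in polynomial time. Let $P=\{0,1\}^n\setminus\{0^n\}$. A *key* is a $2rn$-bit string
$$K=(d_1,p_1,\ldots,d_r,p_r)$$
with *seeds* $d_i\in\{0,1\}^n$ and *pads* $p_i\in P$. Put $d_0=0^n$. The slope of level $i$ is the concatenation $y_i=d_{i-1}p_i$, which is a nonzero element of $F$. The first pad $p_1$ also serves as the password.

The concept $c_K$ has domain $F^2\times X=\{0,1\}^m$, and its value at $(u,v,\xi)$ is as follows.

- **If $t=p_1$:** the value is $K\cdot z$.
- **If $t\ne p_1$:** the value is $H_{g_{d_i},y_i}(u,v,\xi)$, where $i$ is the level of $\xi$.

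With the universal family as base family, $r=1$ gives the class $C$ and $r=n$ gives the class $C^*$.

### 5.2 Quantum Algorithms Which Learn the Classes

**Theorem 5.** *For every base family, two quantum membership queries to $c_K$ determine $K$ with probability 1 in polynomial time.*

*Proof.* Fix a $\xi$ of level 1 with $t=0^n$, so that $t\ne p_1$. One query on the uniform superposition over $(u,v)$ prepares the state of Lemma 1. This gives $y_1$ and hence $p_1$.

Now fix $t=p_1$, set $u,v,\lambda$ to zero, and query the uniform superposition over $z$. The resulting state is proportional to $\sum_z(-1)^{K\cdot z}|z\rangle$. As in the algorithm of Bernstein and Vazirani [7], its Hadamard transform is $|K\rangle$. □

**Theorem 6.** *For $r=n$ and every base family, the class $\{c_K\}$ has property (iii).*

*Proof.* Given an example, apply a Hadamard gate to its label and measure the label. With probability $1/2$ the outcome is 1 and the remaining state is $2^{-m/2}\sum_x(-1)^{c_K(x)}|x\rangle$. Discard the example otherwise.

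If we now measure $\xi$, the outcome is uniform. Say that the example *opens* level $i$ if it is retained and $\xi$ has level $i$. This has probability at least $2^{-i-1}$. Unless $t=p_1$, Lemma 1 then recovers $y_i$. Put $k=\lceil\log_2(2/\epsilon)\rceil$.

*Case 1: $k\le n-8$.* Process $2^{k+4}$ examples in this way. The probability that one of them has $t=p_1$ is at most $2^{k+4-n}\le1/16$. The probability that one of the levels $1,\ldots,k+1$ is not opened is at most
$$\sum_{i=1}^{k+1}\exp(-2^{k+3-i})\le\sum_{j\ge0}\exp(-4\cdot2^j)<0.02 .$$
If neither event occurs, we learn $y_1,\ldots,y_{k+1}$, and these contain $d_1,\ldots,d_k$. Output a circuit which equals $H_{g_{d_i},y_i}$ on each level $i\le k$ and is 0 elsewhere. Its error is at most $2^{-k}+2^{-n}\le\epsilon$.

*Case 2: $k>n-8$.* Here $2^n=O(1/\epsilon)$. First use 16 examples to open level 1 and find $p_1$. This fails with probability at most $e^{-4}+16\cdot2^{-n}$.

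Then take $2^{n+3}$ more examples, and in each retained one measure everything except $z$. Except with probability at most $e^{-4}$, one of them has $t=p_1$. A Hadamard transform of its $z$ register gives $K$, and we output $c_K$. The total failure probability is at most $2e^{-4}+1/32<1/10$. □

### 5.3 Classical Prediction Is as Hard as Learning All Circuits

**Theorem 7.** *If $C$ is $\mathcal T$-predictable, then there is a table test in $\mathcal T$. The same holds for $C^*$ if $\mathcal T$ allows advice.*

We first describe some hybrid experiments, which make sense for any base family. Let $A$ be an algorithm which makes at most $T=T(n)\geq 1$ classical queries and outputs a bit. Put $\nu=2T^2/|P|$, which is exponentially small when $T$ is a polynomial.

For $1\le j\le r$ and a function $g$, the experiment $\mathrm{Exp}(d_1,\ldots,d_{j-1};g)$ chooses random pads and runs $A$. It answers

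- queries of level $i<j$ using $H_{g_{d_i},y_i}$;
- queries of level $j$ using $H_{g,y_j}$;
- queries of level greater than $j$ using a random function, sampled as needed.

Queries with $t=p_1$ are answered by these same rules. The experiment *accepts* if $A$ outputs 1 or if some query has $t=p_1$. Observe that it needs only $T$ values of $g$, and no description of $g$.

Let $V(d_1,\ldots,d_j)$ be the acceptance probability when $g=g_{d_j}$. For $j=0$, let $V()$ be the acceptance probability when all queries are answered by a random function $R$.

**Lemma 3.** *For all seeds $d_1,\ldots,d_r$ and all $1\le j\le r$:*

*(a) $V(d_1,\ldots,d_r)\ge\Pr[A^{c_K}=1]$, where $K$ has these seeds and random pads;*

*(b) $V()\le\Pr[A^R=1]+T/|P|$;*

*(c) for a random function $g$, the acceptance probability of $\mathrm{Exp}(d_1,\ldots,d_{j-1};g)$ is within $\nu$ of $V(d_1,\ldots,d_{j-1})$.*

*Proof.* For (a), couple the experiment with $A^{c_K}$ using the same pads and coins. They agree until a query has $t=p_1$, and after such a query the experiment is certain to accept.

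For (b), the queries of $A^R$ are independent of $p_1$.

For (c), fix all pads except $p_j$. Then $y_j$ is uniform in a set of $|P|$ nonzero elements. The experiment uses $p_j$ only to answer queries of level $j$ and, if $j=1$, to decide acceptance after the last query. By Lemma 2, answering level $j$ with a random function changes the acceptance probability by at most $\nu$. The result is the experiment which defines $V(d_1,\ldots,d_{j-1})$. □

**Proof of Theorem 7.** Suppose a predictor has advantage $\gamma=1/Q(n)$. Let $A$ run the predictor on a random challenge $x$, query $x$, and output 1 if the guess was right. For large $n$ we have $\Pr[A^{c_K}=1]\ge1/2+\gamma$ for every $K$, while $\Pr[A^R=1]\le1/2+T/2^m$.

Let $V_j$ be the minimum of $V(d_1,\ldots,d_j)$ over all seeds. By Lemma 3(a) and (b), $V_r\ge1/2+\gamma$ and $V_0\le1/2+\nu$. Hence for large $n$ there is a $j$ with
$$V_j-V_{j-1}\ge\gamma/(2r).\tag{1}$$
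Fix such a $j$, and fix seeds $d_1,\ldots,d_{j-1}$ which attain $V_{j-1}$. These are the advice. When $r=1$ we have $j=1$, so no advice is needed.

Let $\ell$ be the least integer with $2^\ell\ge8rmT^2/\gamma$; thus $\ell=O(\log n)$. On input $\tau$, the test $D$ chooses a random $\alpha\in GF(2^\ell)$ and runs
$$\mathrm{Exp}(d_1,\ldots,d_{j-1};\tau\circ\phi_\alpha).$$
This takes polynomial time.

Suppose that $\tau$ has circuit size at most $\sqrt n$. For large $n$ and every $\alpha$, the function $\tau\circ\phi_\alpha$ equals $g_d$ for some seed $d$. So $D$ accepts with probability at least $V_j$.

Suppose instead that $\tau$ is random. Then $\tau\circ\phi_\alpha$ can be coupled with a random function $g$ until two distinct requested arguments have the same image under $\phi_\alpha$. In the experiment with $g$ these arguments are independent of $\alpha$, so this has probability at most $mT^2/2^\ell\le\gamma/(8r)$. By Lemma 3(c), for large $n$ the test accepts with probability at most
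$$V_{j-1}+\nu+\gamma/(8r)\le V_{j-1}+\gamma/(4r).$$
By (1), $D$ is a table test with gap at least $\gamma/(4r)$. □

Theorems 7 and 4 give the "only if" part of (ii). The "if" part holds because $C$ and $C^*$ have polynomial-size circuits. With Theorems 5 and 6, this proves Theorem 1 and the claims about $C^*$ in Theorem 2.

### 5.4 Pseudorandom Functions Which Are Learnable from Quantum Examples

An efficiently computable keyed family is *$\mathcal T$-pseudorandom* if every $\mathcal T$-algorithm has negligible advantage in distinguishing a random member from a random function. For probabilistic polynomial time, such families exist with any polynomial input length if one-way functions do [14, 16]. The next theorem therefore completes the proof of Theorem 2.

**Theorem 8.** *In every model $\mathcal T$, if the base family is $\mathcal T$-pseudorandom, then so is $\{c_K\}$.*

*Proof.* Let $A$ be a $\mathcal T$-algorithm, and let $\bar V_j$ be the average of $V(d_1,\ldots,d_j)$ over the seeds. Given an oracle $g$, choose $j\in\{1,\ldots,r\}$ and $d_1,\ldots,d_{j-1}$ at random and run $\mathrm{Exp}(d_1,\ldots,d_{j-1};g)$.

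If $g$ is a random member of the base family, this accepts with probability $\frac1r\sum_{j=1}^r\bar V_j$. If $g$ is a random function, Lemma 3(c) bounds the probability by $\frac1r\sum_{j=0}^{r-1}\bar V_j+\nu$. So $\bar V_r-\bar V_0$ is bounded above by a negligible function. By Lemma 3(a) and (b), the same is true of $\Pr_K[A^{c_K}=1]-\Pr[A^R=1]$. Negating the output of $A$ bounds the opposite difference. □

This also bears on the question of [12, 27]. Take $r=n$ and a base family which is pseudorandom in a quantum model. By Theorem 6, quantum samples from the distribution of $(x,c_K(x))$ suffice to learn a generator for it within variation distance $\epsilon$.

No efficient quantum algorithm achieves distance $1/4$, with probability $9/10$, from classical samples. If one did, its generator would produce a correctly labeled unseen point with probability at least $\frac9{10}\cdot\frac34-o(1)$. For a random function this probability is at most $1/2$, contradicting Theorem 8. Thus a generic assumption can replace the oracle in [12].

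## 6 When Quantum Queries Can Be Removed

Formally, a learner is *flat* if before each query it produces a classical description of a subcube $S$ and, conditioned on this description, a measurement of the query's input register would be uniform on $S$. We use the method of Aaronson and Chen [1], which replaces oracle gates one at a time by learned circuits.

To *simulate a query using $h$*, copy the input $x$ into fresh workspace and run $h$ there coherently. Then add its output to the answer bit, undo the computation, and discard the workspace.

**Lemma 4.** *Suppose the input register has distribution $\mu$, and $h$ has error $e$ with respect to $c$ under $\mu$. Then the states after a real query and a simulated query are within trace distance $2\sqrt e$.*

*Proof.* We may assume that the state is pure. Let $U$ be the computation of $h$, let $N$ add its output to the answer bit, and let $O$ be the real query. Since $U$ uses $x$ only as a control and does not touch the answer bit, it commutes with $O$. Hence $U^\dagger NU-O=U^\dagger(N-O)U$.

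The operator $N-O$ has norm at most 2 and vanishes where the output of $h$ equals $c(x)$. After $U$, the component outside that subspace has norm $\sqrt e$. The two final vectors are therefore within distance $2\sqrt e$, which bounds their trace distance. □

**Proof of Theorem 3.** If circuits are not $\mathcal T$-learnable, take the class $C$. The learner of Theorem 5 is flat, and an exact learner in $\mathcal T$ would contradict Theorem 1(ii).

Conversely, suppose circuits are $\mathcal T$-learnable, and let $A$ be a polynomial-time flat exact learner making $T$ queries. Its targets have polynomial-size circuits, as do their restrictions to subcubes. Whenever $A$ names a subcube $S$, we learn the restriction of the target to $S$ from classical queries, with fresh randomness and expected error $\epsilon=(20T)^{-2}$. We then simulate the query using this hypothesis.

Consider the hybrids in which the first $j$ queries are real and the rest are simulated. Hybrids $j-1$ and $j$ differ only at query $j$, and they reach it in the state of the real execution. By flatness, Lemma 4 and concavity of the square root, their outputs are within variation distance $2\sqrt\epsilon$.

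The full simulation thus outputs a correct circuit with probability at least $9/10-2T\sqrt\epsilon=4/5$. The pointwise majority of the circuits from five independent runs is correct with probability greater than $9/10$. □

Several questions remain. We do not know whether Theorem 3 holds without flatness, or whether advice can be removed from the reduction for $C^*$. We also do not know whether a single quantum query can suffice in Theorem 1.

## A Proof of Theorem 4

As in [11], we first use the Nisan–Wigderson generator [19] to predict a product of values of the target. We then amplify by a boosting argument in the manner of [9, 17, 18].

Write function values as $\pm1$. Let $f$ have $m$ inputs and circuit size at most $s$, where $s\ge m$, and let $\epsilon\le1/2$. Let $(D,Q,\ell)$ be the table test. For a sufficiently large constant $\kappa$, put
$$n=\lceil(s/\epsilon)^\kappa\rceil,\quad L=2^{\ell(n)},\quad\theta=\frac1{LQ(n)},\quad k=\Big\lceil\frac{\ln(2/\theta)}\epsilon\Big\rceil .$$
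Thus $k=O(\epsilon^{-1}\log n)$. For $\mathbf x=(x_1,\ldots,x_k)$ let $f^*(\mathbf x)=\prod_af(x_a)$.

**Lemma 5.** *In polynomial time, using classical queries to $f$, one can sample a hypothesis $W$ with $\mathbf E[W(\mathbf x)f^*(\mathbf x)]\ge\theta$. The expectation includes the choice of $W$.*

*Proof.* Let $N=km$. Take the smallest field $B$ of characteristic 2 with at least $N$ elements, and distinct $e_1,\ldots,e_N\in B$. Read each $i\in\{0,1\}^\ell$ as the coefficient vector of a polynomial $\pi_i$ of degree less than $\ell$. Put
$$S_i=\{(e_a,\pi_i(e_a)):1\le a\le N\},$$
ordered by $a$. For $i\ne i'$, the sets $S_i$ and $S_{i'}$ share fewer than $\ell$ points.

For $\sigma:B^2\to\{0,1\}$ let $\tau_\sigma(i)=f^*(\sigma|_{S_i})$. To compute $\tau_\sigma(i)$, we evaluate $\pi_i$ at $N$ points, look up $N$ bits of $\sigma$, and apply $k$ copies of $f$. The circuit size is bounded by a fixed polynomial in $s/\epsilon$ and $\log n$, so it is at most $\sqrt n$ when $\kappa$ is large enough.

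Number the table entries $1,\ldots,L$. Let $a_i$ be the probability that $D$ accepts when the first $i$ entries come from $\tau_\sigma$, for random $\sigma$, and the others are random. Then $a_L-a_0\ge1/Q(n)$.

To sample $W$, choose a random $i$ and random values of $\sigma$ outside $S_i$. Each entry before the $i$-th now depends on fewer than $\ell$ bits of $\mathbf x=\sigma|_{S_i}$. Tabulate all these entries using at most $kL^2$ queries.

On input $\mathbf x$, the hypothesis $W$ looks up the first $i-1$ entries, appends random signs $b_i,\ldots,b_L$, and runs $D$. It outputs $b_i$ if $D$ accepts and $-b_i$ otherwise.

For a given $i$, the acceptance probability is $a_i$ conditioned on $b_i=f^*(\mathbf x)$, and $2a_{i-1}-a_i$ conditioned on the opposite event. So $W$ is right with probability $1/2+a_i-a_{i-1}$. Averaging over $i$ gives correlation at least $2\theta$. □

Put $\rho=\theta/(2k)$ and $J=\lceil2/(\rho^2\epsilon)\rceil$. We construct real functions $\psi_0=0$ and $\psi_{j+1}=\psi_j+2\rho\,\delta_j$ for $j<J$. Each $\delta_j(x)$ will be a known number in $[-1,1]$ times the mean output on $x$ of a known circuit with values $\pm1$. Thus $\psi_j(x)$ can be estimated to any inverse polynomial accuracy by sampling, without an oracle. Define
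$$M_j(x)=\frac1{1+e^{f(x)\psi_j(x)}},\qquad\mu_j=\mathbf E_xM_j(x),\qquad\Phi_j=\mathbf E_x\ln\big(1+e^{-f(x)\psi_j(x)}\big).$$

To choose $\delta_j$, sample a fresh $W$, an index $i\in\{1,\ldots,k\}$, and random points $x_a$ for $a\ne i$. Let
$$\omega=\prod_{a<i}(1-M_j(x_a))\prod_{a\ne i}f(x_a).$$
By querying these points and sampling, compute an estimate $\hat\omega\in[-1,1]$ with expected absolute error at most $\rho/2$. Let $\delta_j(x)$ be $\hat\omega$ times the mean output of $W(x_1,\ldots,x_{i-1},x,x_{i+1},\ldots,x_k)$.

Condition on the earlier rounds, and suppose that $\mu_j\ge\epsilon$. With $\omega$ in place of $\hat\omega$, the expectation of $M_j(x)f(x)\delta_j(x)$ would be
$$\frac1k\mathbf E\Big[Wf^*\sum_{i=1}^kM_j(x_i)\prod_{a<i}(1-M_j(x_a))\Big]=\frac1k\mathbf E\Big[Wf^*\Big(1-\prod_{a=1}^k(1-M_j(x_a))\Big)\Big].$$
This is at least $(\theta-(1-\epsilon)^k)/k\ge\rho$. The actual expectation is therefore at least $\rho/2$.

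The function $\ln(1+e^{-t})$ has derivative $-1/(1+e^t)$ and second derivative at most $1/4$. Hence
$$\mathbf E\,\Phi_{j+1}\le\Phi_j-2\rho\cdot\frac\rho2+\frac{(2\rho)^2}8=\Phi_j-\frac{\rho^2}2 .$$
We have $\Phi_0<1$ and $\Phi_j\ge0$. Summing the expected decreases up to the first round with $\mu_j<\epsilon$ gives
$$\Pr[\mu_j\ge\epsilon\text{ for all }j<J]\le2/(\rho^2J)\le\epsilon .$$

Let $h_j(x)$ be the sign of an estimate of $\psi_j(x)$ which is accurate to within 1 with probability at least $1-\epsilon$. If the estimate is accurate and $h_j(x)\ne f(x)$, then $f(x)\psi_j(x)\le1$, and so $M_j(x)>1/4$. By Markov's inequality, $h_j$ has error at most $4\mu_j+\epsilon$. Thus, except with probability $\epsilon$, some $h_j$ has error at most $5\epsilon$.

Finally, use fresh labeled points to estimate the errors of all the $h_j$ to within $\epsilon$, with total failure probability at most $\epsilon$. Output the hypothesis with the smallest estimate. Its expected error is at most $7\epsilon+2\epsilon=9\epsilon$.

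The whole procedure takes polynomial time, and it uses quantum computation or advice only where $D$ does. Replacing $\epsilon$ by $\epsilon/9$ proves the theorem. □
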